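# AWOP: Minimax Dynamic Regret for KL-Regularized Planning under Environment Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent regularized toward a reference policy must still track a drifting environment. Chen, Zhou, and Li (2026) model this task as a sequence of $K$ KL-regularized episodic MDPs with total variation $V$. They prove dynamic regret $\widetilde O(K^{2/3}(V+1)^{1/3})$ for a sliding-window planner tuned with knowledge of $V$. We introduce AWOP (Adaptive-Window Optimistic Planning), which attains $\widetilde O(1+K^{1/3}V^{2/3})$ under the same assumptions without knowing $V$. This rate is optimal, and no choice of window lets the earlier planner reach it. We further determine the minimax regret at every regularization strength, up to factors polynomial in the horizon, the numbers of states and actions, and $\log K$. The answer has four regimes, and the $K^{2/3}V^{1/3}$ rate is optimal only in the most weakly regularized one.

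## 1 Introduction

Agents that reuse learned skills need to stay near a trusted prior while responding to change. Chen et al. (2026) study this problem for web agents through tabular MDPs with horizon $H$, $S$ states, $A$ actions, and a KL penalty of strength $\alpha$. Their main theorem bounds the regularized dynamic regret of a sliding-window planner, SWOP, by $\widetilde O(K^{2/3}(V+1)^{1/3})$ when the other parameters are fixed.

This is the rate of unregularized nonstationary learning, so it draws no benefit from the curvature of the KL penalty. In stationary problems, curvature makes regret quadratic in the estimation error (Zhao et al., 2025). Two obstacles prevent a direct transfer to drifting problems. The quadratic bound relies on optimism, which stale data destroy. A fixed window also reacts equally slowly to small and large changes.

We address the first obstacle with regret inequalities that allow errors of either sign. We address the second with a backup that consults every window length. Our contributions are:

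- **A faster rate without tuning.** AWOP has regret $\widetilde O(1+K^{1/3}V^{2/3})$ with high probability, even when the environment reacts to earlier episodes. With a refined radius, its leading term is optimal in $K,V,S,A,\alpha$ up to logarithms.
- **Guarantees under weak regularization.** With randomized forgetting, AWOP has regret $\widetilde O(\sqrt K+\min\{K^{2/3}V^{1/3},\sqrt{KV/\alpha}\})$ against oblivious environments. It does not know $V$, and the hidden factors do not depend on $\alpha$.
- **Matching lower bounds.** Together these guarantees are minimax optimal at every $\alpha$, up to polynomial factors in $H,S,A,\log K$. SWOP suffers $\Omega(\sqrt{KV})$ regret for every window, already at $\alpha=1$.

## 2 Related Work

### 2.1 Dynamic regret under a variation budget

The rate $K^{2/3}V^{1/3}$ is minimax for unregularized bandits (Besbes et al., 2014) and episodic MDPs (Mao et al., 2021). Wei and Luo (2021) attain it without knowing $V$, using random exploration at many time scales in the tradition of Auer et al. (2019). Our randomized schedule adapts theirs. The difference is that our restart test tolerates drift of order $\alpha/H$, which the planner tracks at quadratic cost.

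### 2.2 Fast rates from KL regularization

For stationary problems, Tiapkin et al. (2023) obtain fast rates in pure exploration. Zhao et al. (2025) prove logarithmic regret by bounding the loss of an optimistic Gibbs policy by its squared error, and Ji et al. (2026) give near-tight bounds for bandits. Lemma A.5 extends this squared-error principle to estimates that need not be optimistic.

Under drift, Wang et al. (2026) obtain a principal term of order $\sqrt{KV}/\alpha$ for discounted maximum-entropy planning. They assume an observable drift proxy and leave learning errors as additive residuals. Our bounds include the full cost of learning from trajectories.

### 2.3 Adaptive windows and hidden changes

Our backup is a variant of the methods of Lepski (1991) and Goldenshluger and Nemirovski (1997). Mazzetto and Upfal (2023) and Huang and Wang (2023) use related window selection under drift. Baby and Wang (2019) establish the exponents $K^{1/3}V^{2/3}$ for online forecasting and show that linear forecasters miss them.

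In those problems, the data do not depend on the learner's decisions. Here a change can hide behind a rarely chosen action. Our intermediate lower bounds adapt the hidden-change argument of Garivier and Moulines (2011) to quantify this effect.

## 3 Adaptive-Window Prior-Guided Planning

AWOP keeps the soft backward planning of SWOP and changes the estimate of each action value. It forms a confidence interval from the last $w$ observations, for every $w$. Starting from the largest possible value, it projects onto these intervals from the longest window to the shortest. Recent data therefore override older data only when the two conflict.

**Theorem 3.1 (Informal dynamic-regret guarantee).** *For fixed $H,S,A,\alpha$, and without knowledge of $V$, AWOP satisfies with high probability*
$$\mathrm{DynReg}(K)\le\widetilde O\big(1+K^{1/3}V^{2/3}\big).$$
*For every $\alpha>0$ and $2\le V\le K$, the minimax expected regret equals*
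$$\mathcal R:=\min\Big\{K^{2/3}V^{1/3},\ \sqrt{KV/\alpha},\ \frac{K^{1/3}V^{2/3}+Ve^{H/\alpha}}{\alpha}\Big\}$$
*up to factors polynomial in $H,S,A,\log K$.*

For $\alpha\le1$, the formula has four regimes.

| Range of $K/V$ | Order of $\mathcal R$ | Dominant cost |
|---|---|---|
| up to $\alpha^{-3}$ | $K^{2/3}V^{1/3}$ | errors too large for curvature to help |
| $\alpha^{-3}$ to $e^{2H/\alpha}/\alpha$ | $\sqrt{KV/\alpha}$ | deliberately rechecking rare actions |
| $e^{2H/\alpha}/\alpha$ to $e^{3H/\alpha}$ | $Ve^{H/\alpha}/\alpha$ | waiting for the Gibbs policy to recheck them |
| above $e^{3H/\alpha}$ | $K^{1/3}V^{2/3}/\alpha$ | tracking small changes |

Appendix A gives the formal statements and all proofs.

## 4 Conclusion

KL regularization changes the statistical cost of tracking a drifting MDP. At fixed regularization strength, adaptive windows lower the exponent of $K$ from $2/3$ to the optimal $1/3$ and remove the need to know the variation. As regularization weakens, the cost of finding hidden changes takes over, until the unregularized rate returns.

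## Limitations

The dependence on $H$ is not tight, and the dependence on $S$ and $A$ is shown to be tight only for the leading fast-rate term. The guarantee for randomized forgetting requires an oblivious environment. Neither tuning-free variant uses $V$, but which has the better bound can depend on whether $V$ exceeds roughly $Ke^{-2H/\alpha}$. We do not combine them into one procedure. All results concern the tabular model.

## Appendix A. Dynamic-Regret Analysis of AWOP

Section A.1 defines the model and algorithm, and Section A.2 states the guarantees. Sections A.3 and A.4 collect the tools used by the proofs in Sections A.5–A.8. The symbols $c,C$ denote positive absolute constants that may change between lines.

### A.1 Model, Objective, and Algorithm

#### A.1.1 Nonstationary MDP Sequence

There are $K$ episodes of horizon $H$, at most $S$ states, and at most $A$ actions per state. A *triple* is $z=(h,s,a)$, and its parameter in episode $k$ is $\theta_k(z)=(r_k(z),P_k(\cdot\mid z))$. A visit to $z$ produces a reward in $[0,1]$ with conditional mean $r_k(z)$ and a next state with conditional law $P_k(\cdot\mid z)$.

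Before episode $k$, the learner selects a Markov policy $\hat\pi^k$. The initial state $s_1^k$ is drawn from a fixed law independently of the past. The visited triples are $z_1^k,\dots,z_H^k$.

The environment is *predictable* if $\theta_k$ is determined by the history before episode $k$, as in Chen et al. (2026). It is *oblivious* if all $\theta_k$ are fixed in advance. Define
$$D(j,k)=\sum_{i=j}^{k-1}\Big(\max_z|r_{i+1}(z)-r_i(z)|+H\max_z\|P_{i+1}(\cdot\mid z)-P_i(\cdot\mid z)\|_1\Big).$$
Then $V=D(1,K)$ is the budget that they denote by $V_K$. For $I=[u,v]$, write $D_I=D(u,v)$.

For $\theta=(r,P)$, put $\|\theta\|=|r|+H\|P\|_1$ and $\theta[f]=r+Pf$. Thus $\|\theta_j(z)-\theta_k(z)\|\le D(j,k)$, and $|\theta[f]|\le\|\theta\|$ whenever $\|f\|_\infty\le H$.

#### A.1.2 KL-Regularized Objective

Fix $\alpha>0$ and a full-support prior $\pi_{\rm ref}$. We write $U$ for value functions:
$$U_1^{\pi,k}(s)=\mathbb E\Big[\sum_{h=1}^H\Big(r_k(z_h)-\alpha\log\frac{\pi_h(a_h\mid s_h)}{\pi_{\rm ref}(a_h\mid s_h)}\Big)\ \Big|\ s_1=s\Big],$$
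where the trajectory follows $\pi$ in model $k$. A function $Q$ on triples has soft value and Gibbs policy
$$U_h(s)=\alpha\log\sum_a\pi_{\rm ref}(a\mid s)e^{Q(h,s,a)/\alpha},\qquad \pi_h(a\mid s)=\pi_{\rm ref}(a\mid s)e^{(Q(h,s,a)-U_h(s))/\alpha}.\tag{1}$$

The optimal value $U^{\star,k}$ and policy $\pi^{\star,k}$ are given by (1) with $Q^{\star,k}(z)=\theta_k(z)[U_{h+1}^{\star,k}]$ and $U^{\star,k}_{H+1}=0$. At stage $h$, both $Q^{\star,k}$ and $U^{\star,k}$ lie in $[0,H-h+1]$ (Chen et al., 2026, Appendix C.3). Since the soft value is nonexpansive in $Q$, backward induction gives
$$\|U_h^{\star,k}-U_h^{\star,j}\|_\infty\le HD(j,k).\tag{2}$$

Let $\mathrm{gap}_k(\pi)=U_1^{\star,k}(s_1^k)-U_1^{\pi,k}(s_1^k)$. The dynamic regret is $\mathrm{DynReg}(K)=\sum_k\mathrm{gap}_k(\hat\pi^k)$.

#### A.1.3 Optimistic Planning with Adaptive Windows

For $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, set
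$$\iota=\log(8HSAK/\delta),\quad\beta_0=C_0H\sqrt\iota,\quad\beta=\sqrt S\,\beta_0,\quad d=SA\beta^2=C_0^2H^2S^2A\iota.$$
The planner uses radii $\rho_w$, by default $\rho_w=2\beta/\sqrt w$. It also uses an *anchor* $\ell_k\le k$, chosen before episode $k$, and ignores data older than the anchor.

**Algorithm 1 (AWOP, episode $k$).** Set $\widetilde U^k_{H+1}=0$. For $h=H,\dots,1$:

1. For each triple $z$ at stage $h$, let $n_k(z)$ count its visits in episodes $\ell_k,\dots,k-1$.
2. For $w\le n_k(z)$, let $y_w$ be the average of $\text{reward}+\widetilde U^k_{h+1}(\text{next state})$ over its last $w$ visits.
3. Start from $x=H-h+1$. For $w=n_k(z),\dots,1$, replace $x$ by the nearest point of $[y_w-\rho_w,\,y_w+\rho_w]$. Set $\widetilde Q^k(z)=x$.
4. Obtain $\widetilde U^k_h$ and $\hat\pi_h^k$ from $\widetilde Q^k$ by (1).

Then execute $\hat\pi^k$.

Each projection moves $x$ toward $y_w$ without passing it. By induction, $\widetilde Q^k$ and $\widetilde U^k$ lie in $[0,H-h+1]$ at stage $h$.

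#### A.1.4 Randomized Anchors

Let $\tau=\alpha/(3H)$ and $\lambda(t)=\tau+\sqrt{d/t}$. A *run* $J$ of a triple is a nonempty set of consecutive visits to it. Let $\hat\theta_J$ consist of the run's mean reward and empirical next-state distribution.

The schedule proceeds in *epochs*, each with its own clock $t=1,2,\dots$. The *cells* of level $j\in\{0,\dots,\lceil\log_2K\rceil\}$ are the intervals $(i2^j,(i+1)2^j]$, $i\ge0$, on this clock.

- Just before a cell begins, an independent coin *marks* it with probability $(i+1)^{-1/2}$.
- The anchor $\ell_k$ is the first episode of the shortest marked cell of the current epoch that contains $k$. Such a cell exists because cells with $i=0$ are always marked.
- The epoch ends after its $t$-th episode if some triple has two runs $J,J'$ within the epoch such that
$$\|\hat\theta_J-\hat\theta_{J'}\|>\beta/\sqrt{|J|}+\beta/\sqrt{|J'|}+\lambda(t).\tag{3}$$

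### A.2 Main Theoretical Guarantees

Define
$$R_{\rm fast}=\frac{H^2(dV)^{2/3}K^{1/3}}\alpha,\qquad R_{\rm mid}=H^{3/2}\sqrt{\frac{dKV}\alpha},\qquad R_{\rm slow}=H(dV)^{1/3}K^{2/3}.$$
Note that $R_{\rm mid}^2=R_{\rm fast}R_{\rm slow}$. Put $R=\min\{R_{\rm mid},R_{\rm slow}\}$.

**Theorem A.1 (Fast Rate without Knowledge of the Variation).** *Run AWOP with $\ell_k=1$ in a predictable environment.*

*(a) With the default radii, with probability at least $1-\delta$,*
$$\mathrm{DynReg}(K)\le C\Big(\frac{H^2d\iota}\alpha+R_{\rm fast}+\frac{H^4d}{\alpha^2}\,e^{H/\alpha}V\Big).$$

*(b) With $\rho_w=3\beta_0/\sqrt w+2\beta^2/w$, with probability at least $1-\delta$,*
$$\mathrm{DynReg}(K)\le C\,\frac{H^{10/3}(SA\iota V)^{2/3}K^{1/3}}\alpha+C'\iota^5(1+V),$$
*where $C'$ depends only on $H,S,A,\alpha$.*

Since $V\le3HK$ always holds, both bounds are $\widetilde O(1+K^{1/3}V^{2/3})$ for fixed $H,S,A,\alpha$. Neither depends on the prior.

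**Theorem A.2 (Polynomial Bounds at Every Regularization Strength).** *With the default radii, with probability at least $1-\delta$,*
$$\mathrm{DynReg}(K)\le C\iota^4\big(H\sqrt{dK}+\min\{R_{\rm mid},R_{\rm slow}\}\big)$$
*in each of the following cases.*

*(a) The environment is predictable, and $V>0$ is a known upper bound on its variation. Episodes are divided into blocks of length $W=\min\{K,\lceil R/(HV)\rceil\}$, and $\ell_k$ is the start of the current block.*

*(b) The environment is oblivious, $V$ is unknown, and the anchors are those of Section A.1.4.*

Up to logarithms, $R_{\rm slow}$ is the main term $H^{5/3}S^{2/3}A^{1/3}K^{2/3}V^{1/3}$ of the oracle-tuned SWOP bound.

For $S,A\ge2$, let $R^\star$ be the minimax expected regret over oblivious environments with variation at most $V$ and over full-support priors. The learner knows $V$ and the prior.

**Theorem A.3 (Minimax Regret).**

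*(a) If $K\ge SAV\max\{1,\alpha^{-3}\}$, then $R^\star\ge cH(SAV)^{2/3}K^{1/3}/\alpha$.*

*(b) For all $\alpha>0$, $K\ge3$, and $2\le V\le K$, with $\mathcal R$ as in Theorem 3.1,*
$$\frac{c\,\mathcal R}{H^3\log^2K}\le R^\star\le\mathrm{poly}(H,S,A,\log K)\,\mathcal R.$$

Taking $V=2$, $K=\lceil e^{2H/\alpha}\rceil$, and $\alpha\to0$ shows that the exponential factor in Theorem A.1(a) is necessary. No algorithm can replace it by $e^{\gamma H/\alpha}$ with $\gamma<1$, even at the price of polynomial factors in $1/\alpha$.

**Proposition A.4 (Fixed Windows Are Suboptimal).** *Let $H=S=\alpha=1$, $A=2$, and $4\le V\le K$. There is an oblivious environment with variation at most $V$ on which SWOP has expected regret at least $c\sqrt{KV}$ for every window length.*

**Proof roadmap.** Lemma A.5 converts Bellman residuals into regret. Lemma A.7 bounds each residual through the longest window on which drift is below the noise level. Lemma A.8 shows that this window is seldom short. These three steps give Theorems A.1 and A.2(a). Theorem A.2(b) additionally shows that marked cells expose stale estimates. The lower bounds use one construction with small visible changes and one with large hidden changes.

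### A.3 Supporting KL-Regularized Bellman Facts

Define the residual and its sum along a trajectory by
$$\varepsilon_k(z)=\theta_k(z)[\widetilde U^k_{h+1}]-\widetilde Q^k(z),\qquad X=\sum_{h=1}^H\varepsilon_k(z_h).$$
Then $|\varepsilon_k|\le H$, and a positive residual is a failure of optimism. Let $\mathbb E_k^\pi$ average over a trajectory of $\pi$ in model $k$ from $s_1^k$. Abbreviate $\mathbb E_k=\mathbb E_k^{\hat\pi^k}$, with probability $\mathbb P_k$.

Put $\psi(x)=\min\{x^2/\alpha,|x|\}$. We use the elementary inequalities
$$\psi(x+y)\le4\psi(x)+4\psi(y),\qquad \alpha(e^{x/\alpha}-1)\le x+\psi(x)\quad\text{for }x\le\alpha.\tag{4}$$

**Lemma A.5 (Second-Order Regret without Optimism).** *For every policy $\pi$,*
$$\mathrm{gap}_k(\hat\pi^k)\le\mathbb E_k\psi(X)+\mathrm{gap}_k(\pi)+\mathbb E_k^\pi(X-\alpha)_+.\tag{5}$$
*Moreover, if $\mathcal B$ is the event that $\varepsilon_k(z_h)>\alpha/H$ for some $h$, then*
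$$\mathrm{gap}_k(\hat\pi^k)\le\mathbb E_kX^2/\alpha+\alpha e^{1+H/\alpha}\,\mathbb P_k(\mathcal B).\tag{6}$$

*Proof.* Drop the index $k$. By (1),
$$r(z_h)-\alpha\log\frac{\pi_h}{\pi_{\rm ref}}=\varepsilon(z_h)+\widetilde U_h(s_h)-P\widetilde U_{h+1}(z_h)-\alpha\log\frac{\pi_h}{\hat\pi_h}.$$
Summing and taking expectations gives
$$U_1^\pi(s_1)-\widetilde U_1(s_1)=\mathbb E^\pi X-\alpha\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\hat\pi}),\tag{7}$$
where the divergence is between trajectory laws. Hence
$$\mathrm{gap}(\hat\pi)=\mathrm{gap}(\pi)+\mathbb E^\pi X-\alpha\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\hat\pi})-\mathbb EX.$$
Write $X=Y+(X-\alpha)_+$ with $Y=\min\{X,\alpha\}$. The Gibbs variational inequality, $\log x\le x-1$, and (4) give
$$\mathbb E^\pi Y-\alpha\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\hat\pi})\le\alpha\log\mathbb Ee^{Y/\alpha}\le\mathbb E[Y+\psi(Y)]\le\mathbb E[X+\psi(X)].$$
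This proves (5).

For (6), let $\varphi_h=\exp((U_h^\star-\widetilde U_h)/\alpha)$ and $q=Q^\star-\widetilde Q$. By (1),
$$\varphi_h(s)=\sum_a\hat\pi_h(a\mid s)e^{q(h,s,a)/\alpha},\qquad q=\varepsilon+P(U^\star_{h+1}-\widetilde U_{h+1}).\tag{8}$$
Jensen's inequality gives $e^{q/\alpha}\le e^{\varepsilon/\alpha}P\varphi_{h+1}$, and boundedness gives $e^{q/\alpha}\le e^{H/\alpha}$. Unroll (8) with the first bound until a triple with $\varepsilon>\alpha/H$ is reached, and apply the second bound there. The earlier residuals sum to at most $\alpha$, so
$$\varphi_1(s_1)\le\mathbb E\big[\mathbf 1_{\mathcal B^c}e^{X/\alpha}+\mathbf 1_{\mathcal B}e^{1+H/\alpha}\big].$$
By (7), $\mathrm{gap}(\hat\pi)=\alpha\log\varphi_1(s_1)-\mathbb EX\le\alpha(\varphi_1(s_1)-1)-\mathbb EX$. On $\mathcal B^c$ we have $X\le\alpha$ and apply (4). On $\mathcal B$ we use $-\alpha-X\le X^2/\alpha$. ∎

### A.4 Concentration and Window Details

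For a run $J$ of $z$, let $\bar\theta_J$ be the average of $\theta_k(z)$ over its episodes. Denote the transition parts of $\hat\theta_J,\bar\theta_J$ by $\hat P_J,\bar P_J$.

**Lemma A.6 (Concentration on All Runs).** *With probability at least $1-\delta/2$, every run $J$ of every triple satisfies the following, where $w$ is its length, $j$ its first episode, and $h$ its stage:*

1. $\|\hat\theta_J-\bar\theta_J\|\le\beta/\sqrt w$;
2. $|(\hat\theta_J-\bar\theta_J)[U_{h+1}^{\star,j}]|\le\beta_0/\sqrt w$;
3. $|(\hat P_J-\bar P_J)g|\le\bar P_J(g^2)/H+\beta^2/w$ *for all $g$ with $\|g\|_\infty\le H$.*

*Proof.* Fix $z,j,w$ and consider the first $w$ visits to $z$ from episode $j$ onward. Whether a step is among these visits is known before its outcome. Conditional moment-generating-function bounds therefore yield exponential supermartingales.

Hoeffding's lemma gives item 1 when applied to the reward and to each of the $2^S$ sign vectors. It also gives item 2, because $U^{\star,j}$ is determined before episode $j$.

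For item 3, the inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$\mathbb E_{s'\sim P}\exp\big((g(s')-Pg)/H\big)\le\exp\big(P(g^2)/H^2\big).$$
For fixed $g$, it follows that $(\hat P_J-\bar P_J)g\le\bar P_J(g^2)/H+H\log(1/\delta')/w$ except with probability $\delta'$. Apply this to the at most $(2K+1)^S$ functions with values in $(H/K)\mathbb Z\cap[-H,H]$, a symmetric set. Rounding any $g$ toward zero does not increase $g^2$ and changes the left side by at most $2H/K\le2H/w$.

A union bound over the at most $HSAK^2$ choices of $(z,j,w)$ finishes the proof for large $C_0$. ∎

We also convert expected sums into realized sums. Let $Y_k\in[0,b]$ be a function of trajectory $k$, with the function determined before that episode. Then $\mathbb E_ke^{-Y_k/b}\le\exp(-\mathbb E_kY_k/(2b))$. For a fixed interval $I$, Markov's inequality therefore gives, with probability at least $1-\delta'$,
$$\sum_{k\in I}\mathbb E_kY_k\le2\sum_{k\in I}Y_k+2b\log(1/\delta').\tag{9}$$

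Each upper-bound proof uses Lemma A.6 and polynomially many (in $K$) further events. We give the latter total failure probability $\delta/2$, so that $\log(1/\delta')\le C\iota$, and work on the intersection.

Let $t_w$ be the episode of the $w$-th most recent visit to $z$ before episode $k$. Define
$$\mu_k(z)=\min\{w\le n_k(z):D(t_w,k)>\beta/\sqrt w\},\qquad m_k(z)=\min\{n_k(z)+1,\mu_k(z)\},$$
with $\min\varnothing=\infty$. These quantities appear only in the analysis.

**Lemma A.7 (Residual Bounds).** *With the default radii, $|\varepsilon_k(z)|\le6\beta/\sqrt{m_k(z)}$. If $J_w$ denotes the last $w$ visits to $z$, then*
$$\varepsilon_k(z)\le\max_{w\le n_k(z)}\big(\|\hat\theta_{J_w}-\theta_k(z)\|-\rho_w\big)_+,\tag{10}$$
*where an empty maximum is zero. In particular, $\varepsilon_k(z)\le D(\ell_k,k)$, and $\varepsilon_k(z)\le0$ if $\mu_k(z)=\infty$.*

*Proof.* Let $y=\theta_k(z)[\widetilde U^k_{h+1}]$ and $m=m_k(z)$. By Lemma A.6,
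$$|y_w-y|\le\|\hat\theta_{J_w}-\theta_k(z)\|\le\beta/\sqrt w+D(t_w,k).$$
Thus every interval with $w<m$ contains $y$. If $m\ge2$, projection number $w=m-1$ leaves $|x-y|\le2\rho_{m-1}\le6\beta/\sqrt m$, and later projections do not increase this distance. If $m=1$, use $|\varepsilon_k|\le H\le\beta$.

The initial $x$ is at least $y$, and a projection can lower $x$ only to an upper endpoint $y_w+\rho_w$. This gives (10). The last two claims follow from (10) and the display above. ∎

**Lemma A.8 (Counting Short Windows).** *Let $I=[u,v]$ satisfy $\ell_k\ge u$ for all $k\in I$. For each $h$ and $x>0$,*
$$\#\{k\in I:\mu_k(z_h^k)\le x\}\le SAD_I\,x^{3/2}/\beta.$$
*Consequently,*
$$\sum_{k\in I}\frac{\beta^2}{\mu_k(z_h^k)}\le3(SA\beta^2D_I)^{2/3}|I|^{1/3},\qquad\sum_{k\in I}\frac1{\mu_k(z_h^k)^2}\le\frac{4SAD_I}\beta.$$
*The lemma holds with any positive number in place of $\beta$, here and in the definition of $\mu_k$.*

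*Proof.* Let $k_1<k_2<\cdots$ be the visits to a fixed $z$ in $I$. If $\mu_{k_i}(z)=w\le x$, then $D(k_{i-w},k_i)>\beta/\sqrt x$. Each increment $D(k_j,k_{j+1})$ appears in at most $x$ of these inequalities. There are thus at most $D_Ix^{3/2}/\beta$ such visits. Summing over the triples of stage $h$ proves the first claim.

It follows that the $i$-th largest value of $1/\mu_k(z_h^k)$ is at most $\min\{1,(SAD_I/(i\beta))^{2/3}\}$. Summing this bound and its square over $i\le|I|$ proves the rest. ∎

Let $X_k$ be the realized value of $X$. With the default radii, Lemma A.7 gives $|X_k|\le X_k'+X_k''$, where
$$X_k'=\sum_h\frac{6\beta}{\sqrt{n_k(z_h^k)+1}},\qquad X_k''=\sum_h\frac{6\beta}{\sqrt{\mu_k(z_h^k)}}.$$
If all episodes in a set $T$ share an anchor, the $i$-th visit to a triple within $T$ has $n_k+1\ge i$. Cauchy–Schwarz then gives
$$\sum_{k\in T}(X_k')^2\le CH^2d\iota,\qquad\sum_{k\in T}X_k'\le CH\sqrt{d|T|}.\tag{11}$$
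For $I$ as in Lemma A.8, it also gives
$$\sum_{k\in I}(X_k'')^2\le CH^2(dD_I)^{2/3}|I|^{1/3}.\tag{12}$$
Taking $I=[1,K]$ and using each branch of $\psi$, we obtain for any anchors
$$\sum_{k=1}^K\psi(X_k'')\le C\min\{R_{\rm fast},R_{\rm slow}\}\le CR.\tag{13}$$

### A.5 Proof of the Fast-Rate Theorem

#### A.5.1 Proof of Theorem A.1(a)

We sum (6) over episodes. By (9), (11), (12), and $X_k^2\le H^4$,
$$\frac1\alpha\sum_k\mathbb E_kX^2\le C\big(H^2d\iota/\alpha+R_{\rm fast}\big).$$
It remains to prove that $\sum_k\mathbb P_k(\mathcal B)\le CH^4dV/\alpha^3$.

If $\varepsilon_k(z)>\alpha/H$, Lemma A.7 shows that $\mu_k(z)$ is finite. Hence $\mu_k(z)=m_k(z)\le(6\beta H/\alpha)^2$. By Lemma A.8, summed over stages, $\mathcal B$ occurs in at most $216H^4dV/\alpha^3$ episodes. By (9),
$$\sum_k\mathbb P_k(\mathcal B)\le CH^4dV/\alpha^3+C\iota.$$

Finally, $\varepsilon_k\le\min\{V,H\}$, so the left side is zero unless $V>\alpha/H$ and $\alpha<H^2$. In that case $H^4dV/\alpha^3\ge d/H\ge\iota$, which absorbs the last term. ∎

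#### A.5.2 Proof of Theorem A.1(b)

In this proof, define $\mu_k$ and $m_k$ with $\beta_0$ in place of $\beta$. Constants $C'$ may depend on $H,S,A,\alpha$. Fix $k$, and put
$$g_h=\widetilde U_h^k-U_h^{\star,k},\qquad\zeta(z)=P_k(g_{h+1}^2)(z)/H.$$

**Residual bound.** Let $w<m=m_k(z)$, $J=J_w$, and $j=t_w$, so that $D:=D(j,k)\le\beta_0/\sqrt w$. With $y=\theta_k(z)[\widetilde U^k_{h+1}]$,
$$\begin{aligned}y_w-y={}&(\bar\theta_J-\theta_k(z))[\widetilde U^k_{h+1}]+(\hat\theta_J-\bar\theta_J)[U^{\star,j}_{h+1}]\\&+(\hat P_J-\bar P_J)(U^{\star,k}_{h+1}-U^{\star,j}_{h+1})+(\hat P_J-\bar P_J)g_{h+1}.\end{aligned}$$
By Lemma A.6 and (2), the four terms have absolute values at most $D$, $\beta_0/\sqrt w$, $\beta D/\sqrt w$, and $\zeta+D+\beta^2/w$. Thus $|y_w-y|\le\rho_w+\zeta$.

Every interval with $w<m$ therefore lies within distance $\zeta$ of $y$. Projection onto it leaves $|x-y|\le2\rho_w+\zeta$, and cannot raise $|x-y|$ above the larger of $\zeta$ and its previous value. As in Lemma A.7, we conclude that
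$$|\varepsilon_k(z)|\le9\beta_0/\sqrt m+8\beta^2/m+\zeta(z).\tag{14}$$

**Fourth moments.** Put $\Phi_k=\mathbb E_k\sum_hm_k(z_h)^{-2}$. Apply Jensen's inequality and $\log x\le x-1$ to (8) to obtain
$$|g_h(s)|\le e^{H/\alpha}\sum_a\hat\pi_h^k(a\mid s)\big(|\varepsilon_k|+P_k|g_{h+1}|\big)(h,s,a).$$
Since $\zeta\le P_k|g_{h+1}|$, (14) gives $|\varepsilon_k|\le C'\iota\,m_k^{-1/2}+P_k|g_{h+1}|$. Take fourth powers, use Jensen's inequality, and induct backward from $g_{H+1}=0$. For every $h$,
$$\mathbb E_kg_h(s_h)^4+\mathbb E_k\varepsilon_k(z_h)^4\le C'\iota^4\Phi_k.$$
Both $\mathbb P_k(\mathcal B)$ and $\mathbb E_k\zeta(z_h)^2$ are therefore at most $C'\iota^4\Phi_k$, by Markov's and Jensen's inequalities respectively.

**Summation.** Substituting (14) into (6) now gives
$$\mathrm{gap}_k(\hat\pi^k)\le\frac{CH\beta_0^2}\alpha\,\mathbb E_k\sum_h\frac1{m_k(z_h)}+C'\iota^4\Phi_k.$$
For each $h$, Lemma A.8 and summation over visit counts give
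$$\sum_k\frac{\beta_0^2}{m_k(z_h^k)}\le SA\beta_0^2\iota+3(SA\beta_0^2V)^{2/3}K^{1/3},\qquad\sum_k\frac1{m_k(z_h^k)^2}\le2SA+\frac{4SAV}{\beta_0}.$$
Apply (9) to both sums and substitute $\beta_0^2=C_0^2H^2\iota$. ∎

### A.6 Proof of the Polynomial Bounds

#### A.6.1 Proof of Theorem A.2(a)

Apply (5) with $\pi=\pi^{\star,k}$. Lemma A.7 gives $X\le HD(\ell_k,k)$ on every trajectory, and
$$H\sum_kD(\ell_k,k)\le H(W-1)V\le R.$$
By (4), (9), and (13), the regret is at most $C(R+H^2\iota+\sum_k\psi(X_k'))$. Applying (11) to each block gives
$$\sum_k\psi(X_k')\le C\iota\min\Big\{\frac{H^2dK}{\alpha W},\,HK\sqrt{\frac dW}\Big\}=C\iota\min\Big\{\frac{R_{\rm mid}^2}{HVW},\sqrt{\frac{R_{\rm slow}^3}{HVW}}\Big\}.$$
If $HVW\ge R$, the minimum is at most $R$. Otherwise $W=K$, and it is at most $H\sqrt{dK}$. ∎

#### A.6.2 Proof of Theorem A.2(b)

Condition on all initial states. This leaves the conditional laws of rewards, transitions, and coins unchanged. Put $B=H\sqrt d\,\iota^2$. Call an interval $I$ *quiet* if $D_I\le\lambda(|I|)$. Call a cell *complete* if all its episodes are played within its epoch.

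**Step 1: Few intervals are non-quiet.** If $N$ disjoint intervals in $[1,K]$ are non-quiet, then $N\tau\le V$. By convexity of $x^{-1/2}$, also $N^{3/2}\sqrt{d/K}\le V$. Hence
$$N\le L:=\min\{V/\tau,\ (V^2K/d)^{1/3}\},\qquad\text{and}\qquad H\sqrt{dLK}\le\sqrt3\,R.$$
By Lemma A.6, an epoch ended by (3) is non-quiet. There are thus at most $L+1$ epochs $\mathcal E$, and $\sum_{\mathcal E}\sqrt{|\mathcal E|}\le\sqrt{(L+1)K}$.

**Step 2: Cost of the marks.** Any $N$ consecutive cells of one level have at most $2\sqrt N$ marks in expectation. By Chernoff's bound, they have at most $C\iota\sqrt N$ marks, simultaneously over all epoch starts, levels, and ranges.

Let $I$ be an epoch or a complete marked cell. Assign each $k\in I$ to the shortest marked cell containing it, whose length is at most $2|I|$. Episodes assigned to one cell share an anchor. By (11),
$$\sum_{k\in I}X_k'\le\sum_{j:\,2^j\le2|I|}C\iota\sqrt{|I|/2^j}\cdot H\sqrt{d2^j}\le CB\sqrt{|I|}.\tag{15}$$
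Together with (4), (9), and (13), this yields
$$\sum_k\mathbb E_k\psi(X)\le CB\sqrt{(L+1)K}+CR.\tag{16}$$
It remains to sum the excess $\mathrm{ex}_k:=\mathrm{gap}_k(\hat\pi^k)-\mathbb E_k\psi(X)$.

**Step 3: Staleness controls the excess.** For an episode $u$, define
$$\sigma_u(z)=\min\Big\{H,\ \max_J\big(\|\hat\theta_J-\theta_u(z)\|-\beta/\sqrt{|J|}-2\tau\big)_+\Big\}.$$
Here $J$ ranges over runs of $z$ that precede $u$ within its epoch, and an empty maximum is zero. For a cell $I=[u,v]\subseteq[1,K]$, put
$$G(I)=\sum_{k\in I}\inf_\pi\Big\{\mathrm{gap}_k(\pi)+\mathbb E_k^\pi\sum_h\sigma_u(z_h)\Big\}.$$
Because the models and initial states are fixed, $G(I)$ is determined before the coin of $I$ is tossed.

Suppose that $I$ is complete and quiet, and let $k\in I$. We claim that $\varepsilon_k(z)\le\sigma_u(z)+2\tau+D_I$. This is immediate if $\sigma_u(z)=H$. Otherwise, split a window $J_w$ into its $w_1$ visits before $u$ and its $w_2$ remaining visits. The definition of $\sigma_u$ controls the first part and Lemma A.6 controls the second, so
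$$\|\hat\theta_{J_w}-\theta_k(z)\|\le\sigma_u(z)+2\tau+D_I+\beta(\sqrt{w_1}+\sqrt{w_2})/w.$$
The last term is at most $\rho_w$, and (10) proves the claim.

Since $3H\tau=\alpha$, we obtain $(X-\alpha)_+\le\sum_h\sigma_u(z_h)+H\sqrt{d/|I|}$ on every trajectory. By (5),
$$\sum_{k\in I}\mathrm{ex}_k\le G(I)+H\sqrt{d|I|}.\tag{17}$$

**Step 4: A marked cell certifies low staleness.** We show that every complete, quiet, marked cell $I=[u,v]$ satisfies
$$G(I)\le C_1B\sqrt{|I|}\tag{18}$$
for an absolute constant $C_1\ge1$. Choose $\pi=\hat\pi^k$ in the definition of $G(I)$.

All anchors in $I$ are at least $u$, so $\varepsilon_k\le D_I$ there. Then (5) with $\pi=\pi^{\star,k}$ gives $\mathrm{gap}_k(\hat\pi^k)\le\mathbb E_k\psi(X)+H\sqrt{d/|I|}$. Apply (9), simultaneously to all intervals $[u,v]$, to obtain
$$G(I)\le2\sum_{k\in I}\Big(\psi(X_k)+\sum_h\sigma_u(z_h^k)\Big)+CB\sqrt{|I|}.$$

For the $\psi$ term, (15) controls $X'_k$. For $X''_k$ there are two cases.

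- If $\tau\le\sqrt{d/|I|}$, then (12) is at most $CH^2d$. Hence $\sum_{k\in I}X_k''\le CH\sqrt{d|I|}$.
- If $\tau>\sqrt{d/|I|}$, then $D_I\le2\tau$. Hence $\sum_{k\in I}(X_k'')^2/\alpha\le CHd^{2/3}(|I|/\tau)^{1/3}\le CH\sqrt{d|I|}$.

In both cases, (4) gives $\sum_{k\in I}\psi(X_k)\le CB\sqrt{|I|}$.

For the staleness term, $\sigma_u=0$ if $I$ begins its epoch. Otherwise, at least $|I|$ episodes of the epoch precede $u$. Let $k\in I$, and suppose that $z$ has $N\ge1$ visits in $[u,k-1]$. Use these visits as $J'$ in (3), which did not trigger after episode $k-1$. Every run $J$ in the definition of $\sigma_u(z)$ then satisfies
$$\|\hat\theta_J-\theta_u(z)\|\le\beta/\sqrt{|J|}+2\beta/\sqrt N+2\lambda(|I|).$$
Hence $\sigma_u(z)\le2\beta/\sqrt N+2\sqrt{d/|I|}$. When $N=0$, use $\sigma_u\le H\le\beta$. Summing over visits gives $\sum_{k\in I}\sum_h\sigma_u(z_h^k)\le CH\sqrt{d|I|}$, which proves (18).

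**Step 5: Few cells are bad.** Call a cell in $[1,K]$ that has begun *bad* if it is quiet and violates (18). Badness is determined before the cell's coin is tossed.

Fix an epoch start and a level, and let $p_1,p_2,\dots$ be the marking probabilities of the successive bad cells. The process
$$\mathbf 1\{\text{the first }n\text{ bad cells are unmarked}\}\exp(p_1+\dots+p_n)$$
is a nonnegative supermartingale. By Ville's inequality and a union bound, every initial sequence of unmarked bad cells has $\sum_ip_i\le C\iota$.

By Step 4, the complete bad cells form such a sequence. A complete level-$j$ cell of epoch $\mathcal E$ has marking probability at least $\sqrt{2^j/|\mathcal E|}$. So $\mathcal E$ has at most $C\iota\sqrt{|\mathcal E|/2^j}$ complete bad cells of level $j$.

**Step 6: Summation.** Call a cell *good* if it is complete, quiet, and not bad. Every played singleton is good, since its drift is zero and $G\le H^2\le B$. The maximal good cells therefore partition $[1,K]$.

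The parent of a maximal good cell is of one of three kinds: missing or incomplete, complete and bad, or complete and non-quiet. The first kind accounts for at most one cell per level and epoch, and only when $2^j\le|\mathcal E|$. By Steps 1 and 5, the number of maximal good cells of level $j$ is at most
$$C\iota\sum_{\mathcal E}\sqrt{|\mathcal E|/2^j}+2\min\{L,K/2^j\}\le C\iota\sqrt{(L+1)K/2^j}.$$
By (17), each contributes at most $CB2^{j/2}$ to the excess. There are at most $C\iota$ levels, so $\sum_k\mathrm{ex}_k\le CB\iota^2\sqrt{(L+1)K}$. Add (16) and use $H\sqrt{dLK}\le\sqrt3R$. ∎

### A.7 Lower-Bound Constructions

All constructions use the uniform prior. Applying (7) with $\widetilde Q=Q^{\star,k}$ gives
$$\mathrm{gap}_k(\pi)=\alpha\sum_h\mathbb E_k^\pi\,\mathrm{KL}\big(\pi_h(\cdot\mid s_h)\,\|\,\pi_h^{\star,k}(\cdot\mid s_h)\big).\tag{19}$$
Write $\mathrm{kl}$ for the Bernoulli divergence. For $0\le\eta\le1/4$, we have $\mathrm{kl}(\frac12\pm\eta\,\|\,\frac12\mp\eta)\le16\eta^2$.

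#### A.7.1 Small Visible Changes

**Lemma A.9.** *If $0<V\le K/(SA)$, then $R^\star\ge cH\min\{\alpha K,(SAV)^{2/3}K^{1/3}/\alpha\}$. If $0<V\le K$, then*
$$R^\star\ge c\min\{K^{2/3}V^{1/3},\ K^{1/3}V^{2/3}/\alpha\}.\tag{20}$$

*Proof.* We use Assouad's method. Initial and next states are uniform on $S$ states. Each state has $p=\lfloor A/2\rfloor$ pairs of actions, so each stage has $N=Sp$ pairs. Set
$$\eta=\tfrac14(NV/K)^{1/3}\le\tfrac14,\qquad W=\lceil N/(32\eta^2)\rceil.$$
In each block of $W$ episodes, give every pair at every stage Bernoulli rewards with means $\frac12+\eta$ and $\frac12-\eta$, in an independent random order. The variation is at most $2\eta K/W\le V$.

Fix $k$ and $h$. Call a pair *misordered* if $\hat\pi^k_h$ gives its worse action at least as much probability as its better action. Reversing a pair in the current block changes the law of the history before episode $k$ by a KL divergence of at most $16\eta^2$ times the pair's expected earlier visits in that block.

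The average of these divergences over the $N$ pairs is at most $16\eta^2(W-1)/N\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Averaging over the random orders, at least $N/4$ pairs are misordered in expectation.

On each pair, the optimal probabilities are $(1\pm t)/(2p)$ with $t=\tanh(\eta/\alpha)$. Their vector of square roots is at distance at least $t/\sqrt p$ from its reversal. A misordered pair therefore contributes at least $t^2/(4p)$ to $\sum_a(\sqrt{\hat\pi(a)}-\sqrt{\pi^\star(a)})^2$, which lower-bounds the KL divergence.

By (19), the expected regret is at least $KH\alpha t^2/16$. Since $t\ge\frac34\min\{1,\eta/\alpha\}$, the first claim follows.

For (20), use one state and one pair. Misordering then costs at least
$$\alpha\,\mathrm{kl}\big(\tfrac12\,\|\,\tfrac{1+t}2\big)=\alpha\log\cosh(\eta/\alpha)\ge\tfrac13\min\{\eta,\eta^2/\alpha\},$$
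and it occurs with probability at least $1/4$ in each episode. ∎

#### A.7.2 Large Hidden Changes

**Lemma A.10.** *Let $V\ge2$ and $0<\Delta\le1$. Put $M=\lfloor V/(2\Delta)\rfloor$ and $\nu=1/(32H\Delta^2)$. Then*
$$16R^\star/\alpha\ge\min\big\{2\sqrt{KM\nu},\ M\nu e^{H\Delta/\alpha}/4\big\}-M(17\nu+2).$$

*Proof.* Let $T=\lfloor K/M\rfloor$ and $b=\lfloor\min\{2\sqrt{T\nu},\,\nu e^{H\Delta/\alpha}/4\}\rfloor$. Since $2\sqrt{T\nu}\ge2\sqrt{K\nu/M}-\nu-1$, it suffices to prove $16R^\star/\alpha\ge M(b-16\nu)$. We may assume $b>16\nu$, which implies $1\le b\le T$.

Use two states and a fixed initial state. The first action $a\in\{0,1\}$ leads to state $a$, where the episode remains. After first action $0$, all $H$ rewards are independent Bernoulli variables of mean $(1+\Delta)/2$. After first action $1$, their mean is $(1-\Delta)/2$ in a *normal* episode and $(1+\Delta)/2$ in a *boosted* episode.

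Let $q_k$ be the learner's probability of first action $1$. In a normal episode, the optimal probability is some $p\le e^{-H\Delta/\alpha}$. By (19) and the Gibbs variational inequality, the gap is at least
$$\alpha\,\mathrm{kl}(q_k\|p)\ge\alpha\big(q_k-\log(1+(e-1)p)\big)\ge\alpha(q_k-2p).$$
In a boosted episode, the optimal probability is $1/2$, so the gap is at least $\alpha/8$ whenever $q_k\le1/4$.

Divide the first $MT$ episodes into $M$ phases of length $T$. Each phase contains at least $T/(2b)$ disjoint blocks of length $b$. Fix the learner and the models of earlier phases, and consider leaving the current phase normal.

*Case 1: every block has $\mathbb E\sum_kq_k>\nu$.* Leave the phase normal. Since $pb\le\nu/4$, its expected regret is at least $\alpha\nu T/(4b)\ge\alpha b/16$.

*Case 2: some block has $\mathbb E\sum_kq_k\le\nu$.* Boost that block. This changes the law of the history through the block by at most $1/4$ in total variation. For $\Delta\le1/2$, the reason is that the KL divergence is at most $4H\Delta^2\nu=1/8$. For $\Delta>1/2$, action $1$ is played in the block with probability at most $\nu\le1/8$.

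For a uniformly chosen episode of the block, $\mathbb P(q_k>1/4)\le4\nu/b\le1/4$ under the normal law. Under the boosted law, $q_k\le1/4$ thus has probability at least $1/2$. The phase again has expected regret at least $\alpha b/16$.

These choices depend on the learner's law and not on its realized actions, so the resulting environment is oblivious. Its variation is at most $2\Delta M\le V$. Summing over phases proves the lemma. ∎

#### A.7.3 Proof of Proposition A.4

For $H=1$, SWOP plays the Gibbs policy of $\min\{1,\hat r+\text{bonus}\}$. Here $\hat r$ averages an action's rewards over the last $W$ episodes. The bonus is at least $2/\sqrt W$, and it is at least $2$ for an action not played in the window.

Use deterministic rewards. Action $0$ always pays $1$. Action $1$ pays $1$ for $T=\lceil K/V\rceil$ episodes, then $0$ for $T$ episodes, and so on. The variation is at most $V$. There are at least $V/8$ complete zero stretches, and they contain at least $K/4$ episodes.

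SWOP assigns value $1$ to action $0$ and a value $x_k\ge\max\{\hat r,W^{-1/2}\}$ to action $1$. It always plays action $1$ with probability at least $1/(1+e)>1/4$. During a zero stretch, (19) and Pinsker's inequality give a gap of at least $cx_k^2$. The regret is therefore at least $cK/W$.

In each of the first $\lceil\min\{W,T\}/2\rceil$ episodes of a zero stretch, action $1$ paid $1$ in at least a quarter of the window's episodes. Hence $\mathbb E\hat r\ge1/16$ and $\mathbb Ex_k^2\ge1/256$. The expected regret is thus also at least $cV\min\{W,T\}$.

Averaging the two bounds gives $c(K/W+V\min\{W,T\})\ge c\sqrt{KV}$. ∎

### A.8 From the Upper and Lower Bounds to the Minimax Rate

*Proof of Theorem A.3.* Part (a) is the first claim of Lemma A.9 under the stated condition on $K$. For part (b), write $F=K^{1/3}V^{2/3}/\alpha$.

**Upper bound.** Take $\delta=1/K$. By (5) and $|X|\le H^2$, every AWOP episode has gap at most $2H^4\min\{1,1/\alpha\}$. The failure event therefore contributes at most $2H^4\mathcal R$ to the expected regret. In the rest of this paragraph, factors polynomial in $H,S,A,\log K$ are ignored.

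If $\alpha\ge H$, the third entry of $\mathcal R$ is at most four times each of the others, and Theorem A.1(a) attains it. If $\alpha<H$, Theorem A.2 attains the first two entries, because $\sqrt K\le K^{2/3}V^{1/3}$ and $\sqrt K\le\sqrt{HKV/\alpha}$. Theorem A.1(a) attains the third entry when $\alpha\ge1/\log K$. For smaller $\alpha$, that entry exceeds $K$ and is not the minimum.

**Lower bound.** If $\alpha\le(V/K)^{1/3}$, then (20) gives $R^\star\ge cK^{2/3}V^{1/3}\ge c\mathcal R$. Otherwise it gives $R^\star\ge cF$. This settles the case $\alpha\ge H$, where $\mathcal R\le4F$.

Suppose now that $(V/K)^{1/3}<\alpha<H$. Apply Lemma A.10 with $\Delta=\min\{1,\alpha\log K/H\}$. Then
$$\Delta\ge\alpha/H,\qquad e^{H\Delta/\alpha}=\min\{e^{H/\alpha},K\},\qquad M\nu\ge\frac V{128H\Delta^3}.$$
Using $\Delta\le1$ and $\Delta\le\alpha\log K/H$, we obtain
$$\alpha\sqrt{KM\nu}\ge\frac{c\sqrt{KV/\alpha}}{\log^{3/2}K},\qquad\alpha M\nu\ge\frac{c\max\{V/\alpha,V\}}{\log^2K}.$$
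The subtracted term satisfies
$$\alpha M(17\nu+2)\le C\alpha V/\Delta^3\le CH^3V/\alpha^2\le CH^3F\le CH^3R^\star.$$
Lemma A.10 therefore gives
$$\min\big\{\sqrt{KV/\alpha},\ Ve^{H/\alpha}/\alpha,\ K\big\}\le CH^3\log^2K\cdot R^\star.$$
Since $\mathcal R$ is at most $F$ plus this minimum, the lower bound follows. ∎

Theorem 3.1 is the combination of Theorems A.1 and A.3(b).
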